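# Equipartition for the Bethe Hessian and a curvature barrier in phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a real or complex Gaussian signal $x$ of dimension $n$ from $m\sim\alpha n$ phaseless measurements. The sensing matrix is left-invariant with bounded spectrum. The channel satisfies a moment condition and may couple blocks of measurements of fixed size. Maillard, Krzakala, Lu and Zdeborová proposed to estimate $x$ by the extreme eigenvector $\hat x$ of the Bethe Hessian $H$. We ask what the *inverse* of $H$ represents.

Above the weak-recovery threshold, we prove that $xx^\dagger$ behaves as $H^{-1}$ on the bulk, plus a condensate along $\hat x$. This holds against every bounded test matrix whose second derivative in the normalized sensing matrix is $o(\sqrt n)$. As a consequence, no estimator that smooth has a larger overlap than $\hat x$, whatever its running time. At or below the threshold, none has a positive overlap. The scale is sharp: above the threshold, a second derivative of size $\kappa\sqrt n$ raises the best overlap by an amount of order exactly $\kappa$, for small $\kappa$. This proves the optimality conjecture of these authors for this model and class of methods. Under right invariance alone, the conjecture is false.

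## 1 Introduction

### 1.1 Setting and related works

Phase retrieval is the task of estimating a vector $x\in\mathbb K^n$ from observations of $z=\Psi x\in\mathbb K^m$ that ignore its phases. Here $\mathbb K=\mathbb R$ (we then set $\beta=1$) or $\mathbb K=\mathbb C$ ($\beta=2$). We let $n\to\infty$ with $m/n\to\alpha\in(0,\infty)$, and "whp" means with probability tending to one.

**Hypothesis 1 (Matrix and signal).** We have $O\Psi\overset{d}{=}\Psi$ for every orthogonal (or unitary) $O$. There is a constant $b$ with $\|\Psi\|\le b$ whp, and $\operatorname{Tr}\Psi^\dagger\Psi=m+O_P(\sqrt n)$. The spectral measure of $\Psi^\dagger\Psi$ converges in probability to a law $\nu$, whose averages are written $\langle\cdot\rangle_\nu$. The signal $x$ is standard Gaussian and independent of $\Psi$.

After normalization, this covers Gaussian matrices, their products, and uniformly sampled column-unitary matrices.

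We cut $z$ into blocks $z_\mu\in\mathbb K^k$, with $k$ fixed, and observe independently $y_\mu\sim P_{\rm out}(\cdot|z_\mu)$. The usual problem has $k=1$. Let $\mathsf z\in\mathbb K^k$ be standard Gaussian and $\mathsf y\sim P_{\rm out}(\cdot|\mathsf z)$. Let $\mathsf z'$ be a conditionally independent copy of $\mathsf z$ given $\mathsf y$, and put $V(\mathsf y)=\mathbb E[\mathsf z\mathsf z^\dagger|\mathsf y]$.

**Hypothesis 2 (Channel).** The law $P_{\rm out}(\cdot|\mathsf z)$ is unchanged when $\mathsf z$ is multiplied by a scalar of modulus one. The matrix $V(\mathsf y)$ is a.s. invertible, and
$$\mathbb E\big[\,|V(\mathsf y)^{-1}\mathsf z|\;|\mathsf z-\mathsf z'|^2\big]<\infty .$$

The moment condition holds for the noiseless channel with $k=1$. By Cauchy–Schwarz it also holds whenever $\mathbb E\operatorname{Tr}V(\mathsf y)^{-1}<\infty$, for instance under Poisson noise with $k=1$.

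Let $V$ be the block-diagonal matrix with blocks $V_\mu=V(y_\mu)$. The *Bethe Hessian* is
$$H=1-\Psi^\dagger(1-V^{-1})\Psi. \tag{1}$$
Its eigenvalues are $\lambda_1\le\lambda_2\le\cdots$, with unit eigenvectors $u_i$, and $\hat x=u_1$. For $k=1$, $H$ is the matrix $-M^{\rm(TAP)}$ of [MKLZ], with $\Psi=\Phi/\sqrt n$. It was obtained there as the Hessian of the TAP free energy at the uninformative point. That paper conjectures that $\hat x$ is optimal among all spectral methods. It also observes that $\lambda_1$ sticks to $0$ above the threshold, and leaves this marginal stability unexplained.

The rigorous literature concerns the matrices $M(\mathcal T)=\Psi^\dagger\mathrm{Diag}(\mathcal T(y_\mu))\Psi$.

- For Gaussian $\Psi$ they were analyzed in [LL, MM], and [LAL] showed that $\mathcal T^\star=1-1/V$ is optimal within this family.
- Column-unitary matrices were treated in [MDXMW, DBMM], and correlated Gaussian designs in [ZJVM1].
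- For real bi-invariant matrices, [ZJVM2] computes the overlap for a subfamily of functions $\mathcal T$. It finds one that reaches the threshold predicted in [MLKZ], and notes that larger overlaps are possible outside this subfamily.

In related models, limitations of larger classes of estimators are known under algorithmic restrictions, such as first-order methods [CMW] or low-degree polynomials [SW].

We start from a different question. The Hessian of a free energy is normally an inverse covariance. Above the threshold, however, the uninformative point does not describe the posterior. *Is $H^{-1}$ still the covariance of the signal in some sense, and for which observables?* The answer identifies a class of estimators, defined only by regularity, in which $\hat x$ is optimal.

### 1.2 Main results

A *statistic* is a sequence of measurable maps $A=A_n(\Psi,y)\in\mathbb K^{n\times n}$, defined for all $\Psi\in\mathbb K^{m\times n}$ and uniformly bounded in operator norm. Its *curvature* is
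$$\kappa(A)=\limsup_{n\to\infty}\ \frac1{\sqrt n}\,\sup_y\|D^2_\Psi A_n(\cdot,y)\|. \tag{2}$$
Here $\|D^2_\Psi A\|$ is the Lipschitz constant of $D_\Psi A$, with $\Psi$ in Frobenius norm and $A$ in operator norm. No regularity in $y$ is required.

An *estimator* is a unit vector $\hat u(\Psi,y)$, and its *overlap* is $|\hat u^\dagger x|^2/n$. Its curvature $\kappa(\hat u)$ is the infimum of $\kappa(A)$ over the statistics that equal $\hat u\hat u^\dagger$ whp.

Up to a cutoff that is inactive whp, every fixed noncommutative polynomial in $\Psi$, $\Psi^\dagger$ and bounded matrices depending on $y$ has zero curvature. Zero curvature is preserved by sums, products and smooth functional calculus (Section 2.2).

Let $v$ be a uniformly chosen eigenvalue of $V(\mathsf y)$, so that $\mathbb Ev=1$. Set
$$r=\big(\langle\lambda^2\rangle_\nu/\alpha-1\big)\operatorname{Var}(v).$$
For $k=1$, the equation $r=1$ is the weak-recovery threshold of [MLKZ]. Let $(\gamma_*,\delta_*)$ be the largest nonnegative solution of the first two equations below, and define $q$ by the last one:
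$$\frac1\alpha\Big\langle\frac{\lambda}{1+\gamma\lambda}\Big\rangle_\nu=\mathbb E\frac{v}{1+\delta v}=\frac1{1+\gamma+\delta},\qquad q=\Big\langle\frac{\gamma_*\lambda}{1+\gamma_*\lambda}\Big\rangle_\nu. \tag{3}$$
We will see that $q>0$ exactly when $r>1$. All statements below assume Hypotheses 1 and 2. The constants $C,c,g,\kappa_0>0$ depend only on the model.

**Theorem 3 (Equipartition).** *Let $A$ be a statistic.*

*(i) For every $f\in C_c^\infty(\mathbb R)$,*
$$\frac1n\big|x^\dagger Hf(H)Ax-\operatorname{Tr}f(H)A\big|\le C\|f\|_\infty\,\kappa(A)+o_P(1). \tag{4}$$

*(ii) Suppose $r>1$. Then $\lambda_1\to0$ and $|\hat x^\dagger x|^2/n\to q$ in probability, and $\lambda_2\ge g$ whp. With $H^+=\sum_{i\ge2}u_iu_i^\dagger/\lambda_i$,*
$$\Big|\frac{x^\dagger Ax}{n}-q\,\hat x^\dagger A\hat x-\frac{\operatorname{Tr}H^+A}{n}\Big|\le C\kappa(A)+o_P(1). \tag{5}$$

**Theorem 4 (Curvature barrier).**

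*(i) If $r\le1$, every estimator of zero curvature has overlap $o_P(1)$.*

*(ii) If $r>1$, then $\kappa(\hat x)=0$, and every estimator satisfies*
$$\Big|\frac{|\hat u^\dagger x|^2}{n}-q\,|\hat u^\dagger\hat x|^2\Big|\le C\kappa(\hat u)+o_P(1).$$

*(iii) If $r>1$ and $0<\kappa\le\kappa_0$, some estimator of curvature at most $\kappa$ has overlap at least $q+c\kappa$ whp.*

For eigenvectors, the upper bound does not require a spectral gap.

**Corollary 5 (Spectral methods).** *Let $M$ be a Hermitian statistic of zero curvature, and $\hat u$ a unit eigenvector of $M$. Let $N_\eta$ count the eigenvalues within $\eta$ of its eigenvalue. If $\lim_{\eta\to0}\limsup_n\mathbb EN_\eta/n=0$, the overlap of $\hat u$ is at most $q+o_P(1)$.*

These results have several consequences.

- **Marginal stability.** With $A=1$, eq. (4) says that the eigenvectors near $\lambda$ have $|u_i^\dagger x|^2=1/\lambda$ on average. A single eigenvector can therefore carry a weight of order $n$ only at $\lambda=0$. For $r>1$, the overlap can be read off the spectrum:
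$$q=1-\frac1n\sum_{i\ge2}\frac1{\lambda_i}+o_P(1).$$
This is the condensation mechanism of the spherical model [KTJ]; see [BCMS] for the related optimality of PCA with rotation-invariant signals. The posterior in phase retrieval is not a spherical model, and Theorem 4(iii) locates where the analogy fails.

- **Optimality.** By Theorem 4(ii), a zero-curvature estimator is correlated with $x$ only through its correlation with $\hat x$. So $\hat x$ is asymptotically the unique optimum in this class. With Corollary 5, this gives a precise form of Conjecture 2 of [MKLZ], and proves it for left-invariant matrices and Gaussian signals.

- **Correlated rows.** Suppose that the rows of the physical sensing matrix are fixed linear combinations of the rows in one block of $\Psi$. These combinations can be absorbed into $P_{\rm out}$. The optimal matrix (1) then processes the observations of a block jointly. Ignoring this can lose all the information: Section 3.3 disproves the conjecture under its original assumption of right invariance alone.

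Section 2 proves Theorem 3 and the upper bounds. Section 3 proves Theorem 4(iii). Two random matrix estimates are proved in the appendix.

**Notations.** We write $a\cdot a'=\operatorname{Re}a^\dagger a'$ and $K=\Psi\Psi^\dagger$. Divergences and $\operatorname{Tr}_{\mathbb R}$ refer to the underlying real vector spaces. Constants implicit in $O(\cdot)$ may depend on the statistic and on the test functions.

## 2 The Bethe Hessian as an inverse covariance

### 2.1 Making the measurements exactly Gaussian

By conditioning on a left-invariant event, we may assume $0<\|\Psi\|\le b$ almost surely.

We now change the law of $|x|$. Let $u$ be uniform on the unit sphere and $\xi\in\mathbb K^m$ be standard Gaussian, with $u,\xi,\Psi$ independent. Let $\mathbb Q$ be the model in which $x=|\xi|\,u/|\Psi u|$.

The original model is contiguous to $\mathbb Q$. Indeed, $(\Psi,x/|x|)$ has the same law in both, and $|\Psi u|^2=m/n+O_P(n^{-1/2})$. Given this pair, $|x|^2$ has a Gamma law in each model. In each, $(|x|^2-n)/\sqrt n$ is thus within $o_P(1)$, in total variation, of a Gaussian with tight mean and fixed positive variance. All our claims hold "whp", so **we work under $\mathbb Q$ from now on**. This model has three useful properties.

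(a) The vector $z$ is standard Gaussian, so the pairs $(z_\mu,y_\mu)$ are i.i.d. copies of $(\mathsf z,\mathsf y)$.

(b) Given $\Psi$, the density of $x$ is proportional to $|x|^{-\beta n}|\Psi x|^{\beta m}e^{-\beta|\Psi x|^2/2}$. Its logarithmic gradient is $-\beta x^\circ$, where
$$x^\circ=\frac{n}{|x|^2}\,x+\Big(1-\frac m{|z|^2}\Big)\Psi^\dagger z,\qquad |x^\circ-x|=o_P(\sqrt n). \tag{6}$$

(c) Let $O$ be orthogonal (or unitary) and map $z/|z|$ to $z'/|z'|$. Then $(\Psi,x)\mapsto(O\Psi,\,x|z'|/|z|)$ sends the conditional law given $z$ to the conditional law given $z'$.

Property (c) follows from left invariance. We use it to define the conditional law for *every* $z\ne0$.

In particular, given $(z,y)$, the law of $(\Psi,x)$ is unchanged by left rotations of $\Psi$ that fix $z$. Such ensembles are studied in [CDG]. Compressing to $z^\perp$ is a perturbation of rank at most two. The asymptotic freeness of Haar-rotated matrices [Voi, CS] therefore shows that continuous functions of $K$ and bounded measurable functions of $V$ are asymptotically free, in probability. We write $\tau$ for the limit of $m^{-1}\operatorname{Tr}$.

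### 2.2 Smooth functions of the data

Taylor's formula gives Landau's inequality
$$\sup\|DA\|\le2\big(\sup\|A\|\cdot\|D^2A\|\big)^{1/2}. \tag{7}$$
Finite curvature thus implies $\|DA\|=O(n^{1/4})$. For Hermitian $A$ and $\phi\in C_c^\infty$, Fourier inversion and Duhamel's formula give
$$\|D\phi(A)\|\le C_\phi\|DA\|,\qquad\|D^2\phi(A)\|\le C_\phi\big(\sup\|DA\|^2+\|D^2A\|\big). \tag{8}$$
These bounds also hold when the output is measured in Frobenius norm. Together, (7) and (8) give the closure properties stated in Section 1.2.

The matrix $H$ may be unbounded, as in the noiseless case. Its resolvent is nevertheless smooth, because of the following lemma, proved in Appendix A.1.

**Lemma 6.** *There is $c_0>0$ such that $V+K\succeq c_0$ whp.*

Let $\mathcal G=\{\|\Psi\|<2b,\ V+K\succ c_0/2\}$. On $\mathcal G$ put
$$\ell=4b^2,\qquad E=1+\ell-\Psi^\dagger\Psi,\qquad N=V+\Psi E^{-1}\Psi^\dagger.$$
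Both $E^{-1}$ and $N^{-1}$ are uniformly bounded. Woodbury's formula for $R=(H+\ell)^{-1}$ gives
$$R=E^{-1}-E^{-1}\Psi^\dagger N^{-1}\Psi E^{-1},\qquad V^{-1}\Psi R=N^{-1}\Psi E^{-1}. \tag{9}$$
Hence the first two derivatives of $R$ are $O(1)$ on $\mathcal G$, even in Frobenius norm, and $V^{-1}\Psi R$ is bounded.

Call $f$ *admissible* if it is smooth, bounded, and of the form $a/(\lambda+a')$ for large $\lambda$. Then $f(H)=R\phi(R)$ and $Hf(H)=(1-\ell R)\phi(R)$ for a smooth $\phi$. So on $\mathcal G$, both matrices are bounded together with two derivatives, and $V^{-1}\Psi f(H)$ is bounded.

We extend maps from $\mathcal G$ to all $\Psi$ with a scalar cutoff. Let $d_1$ be the Frobenius distance from $\Psi$ to $\{\|\cdot\|\le b\}$, and $d_2$ the one from $V+K$ to $\{\cdot\succeq c_0\}$. The squared distance $d^2$ to a convex set has a $2$-Lipschitz gradient, of norm $2d$. Set $\chi=\chi_0(d_1^2+d_2^2)$, where $\chi_0$ is a narrow smooth bump with values in $[0,1]$ and $\chi_0(0)=1$.

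Then $\chi$ is supported in $\mathcal G$, equals $1$ whp, and has two derivatives of size $O(1)$. A map on $\mathcal G$ that is bounded together with two derivatives becomes, after multiplication by $\chi$, a statistic of zero curvature. We often leave this factor implicit.

### 2.3 Two integrations by parts

The next proposition is the core of the paper. We compute one divergence in two ways. In the channel we use a resampling argument in the tradition of Stein and Lindeberg [Ste, Cha]. In the signal we integrate by parts exactly.

**Proposition 7.** *If $B$ and $HB$ are statistics of finite curvature, then*
$$\tfrac1n|x^\dagger HBx-\operatorname{Tr}B|\le C\kappa(B)+o_P(1).$$

*Proof.* Let $\Delta=\operatorname{Re}(x^\dagger HBx-\operatorname{Tr}B)/n$. Take smooth functions $\psi_0,\psi_1:\mathbb R\to[0,1]$, with $\psi_0(1)=1$ and $\psi_0$ supported in $[3/4,5/4]$. Define
$$\psi=\psi_0(|x|^2/n)\,\psi_0(|z|^2/m)\,\psi_1(\Delta),\qquad W=\psi Bx,\qquad G=\Psi Bx,\qquad F=\psi G=\Psi W.$$
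We will show that
$$|\mathbb E[\psi\Delta]|\le C\kappa(B)\,\mathbb E\psi+o(1). \tag{10}$$
This suffices. Choose $\psi_1$ equal to $0$ below $C\kappa(B)+\eta$ and to $1$ above $C\kappa(B)+2\eta$. Then (10) gives $\mathbb E\psi\to0$, so $\Delta\le C\kappa(B)+2\eta$ whp. Repeat with $-B$, and with $\pm iB$ in the complex case.

*Step 1: moving $z$.* For $h\in\mathbb K^m$ let $e=z/|z|$ and $e'=(z+h)/|z+h|$. When $e\cdot e'>0$, put
$$O_h=\Big(1-\frac{(e+e')(e+e')^\dagger}{1+e'^\dagger e}\Big)(1-2ee^\dagger).$$
This matrix is unitary, maps $e$ to $e'$, and equals $1$ at $h=0$. When $e\cdot e'\le0$, make any measurable choice of a unitary mapping $e$ to $e'$.

Let $(\Psi_h,x_h)$ be the configuration transported by (c), with $y$ fixed. A superscript $h$ denotes evaluation at this configuration, and $\partial$ denotes the derivative in $h$.

Call $(\Psi,x)$ *central* if $|x|^2/n$ and $|z|^2/m$ lie in $[1/2,2]$. Suppose that it is central and that $|h|\le c\sqrt n$, with $c$ small. The first two derivatives of $(\Psi_h,x_h/\sqrt n)$ are then at most $Cn^{-1/2}$ and $Cn^{-1}$ in Frobenius norm. The chain rule and (7) give
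$$\|\partial G\|=O(n^{1/4}),\quad\|\partial^2G\|\le C\kappa(B)+o(1),\quad\|\partial\psi\|=O(n^{-1/4}),\quad\|\partial^2\psi\|=O(n^{-1/2}).$$

Let $h$ be supported on block $\mu$, and let $\rho_\mu=F^h_\mu-F_\mu-(\partial F\,h)_\mu$ be the Taylor remainder at $h=0$. Then
$$\rho_\mu=\psi\,(G^h-G-\partial G\,h)_\mu+(\psi^h-\psi-\partial\psi\,h)\,G_\mu+(\psi^h-\psi)(G^h_\mu-G_\mu).$$
Write $\partial_\mu\psi$ for block $\mu$ of the gradient of $\psi$ at $h=0$. The bounds above yield
$$|\rho_\mu|\le|h|^2\big(C\kappa(B)\psi+\varepsilon_\mu\big), \tag{11}$$
$$\varepsilon_\mu=o(1)+O(1)\min\big\{1,\ n^{-1/4}|h|+n^{-1/2}|G_\mu|+n^{1/4}|\partial_\mu\psi|\big\}.$$

The bound (11) holds in the remaining cases too. If the configuration is not central and $|h|\le c\sqrt n$, then $\rho_\mu=0$. If $|h|>c\sqrt n$, use $|F|,|F^h|=O(\sqrt n)$ and $\|\partial F\|=O(n^{1/4})$.

*Step 2: the channel.* For each $\mu$, draw independently a fresh $z'_\mu$ from the law of $\mathsf z$ given $\mathsf y=y_\mu$. Let $h$ equal $z'_\mu-z_\mu$ on block $\mu$ and vanish elsewhere. By (a) and (c), $(\Psi_h,x_h,y)$ has the same law as $(\Psi,x,y)$.

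By phase invariance, $z'_\mu$ is conditionally centered, with real covariance operator $V_\mu/\beta$. Hence
$$\begin{aligned}
\mathbb E[V_\mu^{-1}z_\mu\cdot F_\mu\,|\,y]&=\mathbb E[V_\mu^{-1}z'_\mu\cdot(F^h_\mu-F_\mu)\,|\,y]\\
&=\mathbb E\big[\beta^{-1}\operatorname{Tr}_{\mathbb R}(\partial F)_{\mu\mu}+V_\mu^{-1}z'_\mu\cdot\rho_\mu\,\big|\,y\big].
\end{aligned}$$

The weights $w_\mu=|V_\mu^{-1}z'_\mu|\,|z'_\mu-z_\mu|^2$ are i.i.d. and integrable, by Hypothesis 2. So $n^{-1}\sum w_\mu$ converges in $L^1$ to a constant.

On central configurations, $\sum|G_\mu|^2=O(n)$ and $\sum|\partial_\mu\psi|^2=O(n^{-1/2})$. The $\varepsilon_\mu$ are therefore bounded, with $n^{-1}\sum\mathbb E\varepsilon_\mu\to0$. Uniform integrability gives $n^{-1}\sum\mathbb E[w_\mu\varepsilon_\mu]\to0$.

Summing over $\mu$ and then averaging over $y$, we obtain
$$\frac1n\Big|\mathbb E\big[V^{-1}z\cdot F-\beta^{-1}\operatorname{Tr}_{\mathbb R}\partial F\big]\Big|\le C\kappa(B)\,\mathbb E\psi+o(1). \tag{12}$$
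The quantity $V^{-1}z\cdot F$ is integrable because $B$ and $HB$ are bounded.

*Step 3: the signal.* Treat $y$ as a fixed parameter and let $\bar F(z)=\mathbb E[F|z]$. By (c), $\bar F(z+h)=\mathbb E[F^h|z]$. So $\bar F$ is $C^1$, and $\operatorname{div}\bar F=\mathbb E[\operatorname{Tr}_{\mathbb R}\partial F|z]$.

For a test function $\phi(z)$, we integrate $\mathbb E[\nabla\phi(z)\cdot\Psi W]$ by parts, once in $z$ using (a) and once in $x$ using (b):
$$\mathbb E\big[\phi\,(\beta z\cdot\bar F-\operatorname{div}\bar F)\big]=\mathbb E\big[\phi\,(\beta x^\circ\cdot W-\operatorname{div}_xW)\big].$$
It follows that
$$\beta^{-1}\mathbb E[\operatorname{Tr}_{\mathbb R}\partial F\,|\,z]=\mathbb E\big[z\cdot F-x^\circ\cdot W+\beta^{-1}\operatorname{div}_xW\,\big|\,z\big]. \tag{13}$$
Both sides are continuous in $z$, by (c). Hence (13) holds for every $z\neq0$ and every $y$. We may therefore integrate it against the law of $(z,y)$, even when the channel is noiseless.

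Finally, $\beta^{-1}\operatorname{div}_xW=\psi\operatorname{Re}\operatorname{Tr}B+O(1)$. By (6), replacing $x^\circ$ by $x$ costs $o(n)$ in expectation. Moreover,
$$V^{-1}z\cdot F-z\cdot F+x\cdot W=\psi\operatorname{Re}x^\dagger HBx .$$
Inserting (13) into (12) gives (10). ∎

Take $B=\chi f(H)A$. By (7), $\kappa(B)\le\|f\|_\infty\kappa(A)$. This proves **Theorem 3(i)**, and shows that (4) holds for all admissible $f$.

### 2.4 The weight of the zero mode

Let $\mu_n$ be the spectral measure of $H$, and let $\sigma_n$ put mass $|u_i^\dagger x|^2/n$ at $\lambda_i$. With $A=1$, eq. (4) reads
$$\int\lambda f\,d\sigma_n=\int f\,d\mu_n+o_P(1). \tag{14}$$
If $f\ge0$ is supported on the negative axis, the two integrals have opposite signs. Since $H\succeq1-b^2$, we get, for every $\eta>0$,
$$\mu_n((-\infty,-\eta])\to0,\qquad\sigma_n((-\infty,-\eta])\to0\quad\text{in probability}. \tag{15}$$

**The scalar equations.** Define
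$$\Theta_\epsilon(\gamma)=\alpha\Big\langle\frac\lambda{1+\epsilon+\gamma\lambda}\Big\rangle_\nu^{-1}-1-\gamma,\qquad\Gamma(\delta)=\Big(\mathbb E\frac v{1+\delta v}\Big)^{-1}-1-\delta .$$
Both functions are concave, since harmonic means of positive affine functions are concave. Both are nondecreasing, by Cauchy–Schwarz. We have $\Theta_\epsilon(0)=\epsilon$, $\Gamma(0)=0$ and $\Theta_0'(0)\Gamma'(0)=r$. Since $v>0$, we also have $\Gamma(\delta)=o(\delta)$ at infinity.

For $\epsilon>0$, the map $\Theta_\epsilon\circ\Gamma$ thus has a unique fixed point $\delta_\epsilon>0$, where its slope is less than $1$. Put $\gamma_\epsilon=\Gamma(\delta_\epsilon)$. As $\epsilon\downarrow0$, the point $\delta_\epsilon$ decreases to the largest fixed point of $\Theta_0\circ\Gamma$, which is $\delta_*$.

If $r>1$, then $\delta_*>0$ and $\gamma_*>0$. If $r\le1$, a positive fixed point would force $\Theta_0\circ\Gamma$ to be the identity on an interval. By analyticity it would be the identity everywhere, contradicting sublinearity. So $q>0$ exactly when $r>1$.

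**A change of variables.** We use centered resolvents, a device of Haagerup [Haa] and Lehner [Leh]. For $\gamma\ge0$, $\delta>0$ and $\epsilon>-1$, set $s=1+\gamma+\delta$ and
$$S=1+\epsilon+\gamma\Psi^\dagger\Psi,\qquad\tilde\Psi=\sqrt s\,\Psi S^{-1/2},\qquad\tilde K=\tilde\Psi\tilde\Psi^\dagger,\qquad\tilde V=sV(1+\delta V)^{-1}.$$
These matrices are bounded. With $\tilde T=1-\tilde V^{-1}=(1+\gamma-V^{-1})/s$, we have
$$H+\epsilon=S^{1/2}\big(1-\tilde\Psi^\dagger\tilde T\tilde\Psi\big)S^{1/2}, \tag{16}$$
$$\tau(\tilde K)=\frac{s}{1+\gamma+\Theta_\epsilon(\gamma)},\qquad\tau(\tilde V)=\frac s{1+\delta+\Gamma(\delta)}. \tag{17}$$

**Lemma 8.** *Let $\epsilon>0$, and let $f_\epsilon$ be admissible and equal to $1/(\lambda+\epsilon)$ on $[-\epsilon/2,\infty)$. For bounded measurable $\phi$, in probability,*
$$\frac1n\operatorname{Tr}f_\epsilon(H)\to\Big\langle\frac1{1+\epsilon+\gamma_\epsilon\lambda}\Big\rangle_\nu,\qquad\frac1m\operatorname{Tr}\big[\phi(V)\Psi f_\epsilon(H)\Psi^\dagger\big]\to\mathbb E\frac{\phi(v)\,v}{1+\delta_\epsilon v}.$$

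*Proof.* Take $(\gamma,\delta)=(\gamma_\epsilon,\delta_\epsilon)$. By (17), the matrices $X=\tilde K-1$ and $Z=\tilde V-1$ are asymptotically centered. Differentiating $\Theta_\epsilon$ and $\Gamma$ gives
$$\theta:=\tau(X^2)\,\tau(Z^2)=\Theta_\epsilon'(\gamma)\,\Gamma'(\delta)<1.$$
By freeness, $m^{-1}\|(XZ)^L\|_F^2\to\theta^L$.

Put $\Sigma=\sum_{j=0}^{L-1}(XZ)^j$ and $Q=1+\tilde\Psi^\dagger Z\Sigma\tilde\Psi$. Since $(1-\tilde T)Z=\tilde T$,
$$(1-\tilde\Psi^\dagger\tilde T\tilde\Psi)\,Q=1-\tilde\Psi^\dagger\tilde T(XZ)^L\tilde\Psi .$$
By (16), the matrix $Q'=S^{-1/2}QS^{-1/2}$ therefore satisfies
$$(H+\epsilon)Q'=1-\Psi^\dagger(1+\gamma-V^{-1})(XZ)^L\Psi S^{-1}.$$

Multiply on the left by $f_\epsilon(H)$. By (15), $f_\epsilon(H)(H+\epsilon)-1$ is bounded and has rank $o_P(n)$. By (9), $f_\epsilon(H)\Psi^\dagger V^{-1}$ is bounded whp. Hence
$$n^{-1}\|f_\epsilon(H)-Q'\|_F^2\le C_\epsilon\theta^L+o_P(1).$$
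It is enough to compute the two traces with $Q'$, and then let $L\to\infty$.

First,
$$\operatorname{Tr}Q'=\operatorname{Tr}S^{-1}+\operatorname{Tr}\big[\tilde\Psi S^{-1}\tilde\Psi^\dagger Z\Sigma\big].$$
The matrix $\tilde\Psi S^{-1}\tilde\Psi^\dagger$ is a function of $K$, and $Z\Sigma$ is a sum of centered alternating words $ZX\cdots XZ$. So the last trace is $o_P(n)$.

Second,
$$s\,\Psi Q'\Psi^\dagger=\big(\tilde V\Sigma+(XZ)^L\big)(1+X).$$
Multiply by $\phi(V)$ and expand. Apart from $\phi(V)\tilde V$, every term is cyclically a function of $V$ times a word $XZ\cdots ZX$. Its limiting trace is zero. This leaves $\tau(\phi(V)\tilde V)/s$, as claimed. ∎

Combining Lemma 8 with (14), we get
$$\int(1-\lambda f_\epsilon)\,d\sigma_n\to q_\epsilon:=1-\Big\langle\frac1{1+\epsilon+\gamma_\epsilon\lambda}\Big\rangle_\nu,\qquad\lim_{\epsilon\downarrow0}q_\epsilon=q. \tag{18}$$
It remains to show that one eigenvector carries this weight. We use the following estimate, proved in Appendix A.2.

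**Lemma 9.** *Let $K'\succeq0$ and $V'\succ0$ be uniformly bounded random matrices. Assume that, given $V'$, the law of $K'$ is invariant under orthogonal (or unitary) conjugation. Assume that both spectral measures converge in probability to laws of mean less than $1$. Then $K'^{1/2}(1-V'^{-1})K'^{1/2}\preceq1$ whp.*

### 2.5 Equipartition and the upper bounds

*Proof of Theorem 3(ii).* Since $r>1$, a small $\delta>0$ satisfies $\Theta_0(\Gamma(\delta))>\delta$. Take $\gamma$ slightly below $\Gamma(\delta)$, and $\epsilon=-g$ with $g>0$ small. Then both traces in (17) are less than $1$.

Lemma 9 applies to the compressions $K',V'$ of $\tilde K,\tilde V$ to $z^\perp$. The compression of $\tilde V^{-1}$ dominates $V'^{-1}$. So whp, $1-\tilde\Psi^\dagger\tilde T\tilde\Psi$ is nonnegative on the hyperplane $\{u:\tilde\Psi u\perp z\}$. By (16), $\lambda_2\ge g$ whp.

Let $q_n=|\hat x^\dagger x|^2/n$. For $\epsilon>0$, the indices $i\ge2$ contribute at most $\epsilon/g+o_P(1)$ to (18). Thus
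$$\big|q_n\,(1-\lambda_1f_\epsilon(\lambda_1))-q_\epsilon\big|\le\epsilon/g+o_P(1).$$
For small $\epsilon$, this bounds $q_n$ away from zero. Then (15) gives $\lambda_1\ge-o_P(1)$, so the factor multiplying $q_n$ is $\epsilon/(\lambda_1+\epsilon)$ whp. Hence $\lambda_1\le C\epsilon$ whp for every small $\epsilon$. It follows that $\lambda_1\to0$, and then that $q_n\to q$.

Choose an admissible $f$ that vanishes below $g/4$ and equals $1/\lambda$ above $g/2$. Set $P=1-Hf(H)$. Whp, $f(H)=H^+$ and $P=\hat x\hat x^\dagger$. In particular $\kappa(\hat x)=0$.

Apply (4) to $A$ and to $A^\dagger P$. Up to errors $C\kappa(A)+o_P(1)$,
$$\tfrac1nx^\dagger(1-P)Ax=\tfrac1n\operatorname{Tr}H^+A,\qquad\tfrac1nx^\dagger(1-P)A^\dagger Px=0.$$
The decomposition $A=PAP+PA(1-P)+(1-P)A$ now gives (5). ∎

*Proof of Theorem 4(i), (ii) and Corollary 5.* Part (ii) is (5) with $A=\hat u\hat u^\dagger$, since then $\operatorname{Tr}H^+A\le1/g$.

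Now let $A$ have zero curvature and satisfy $0\preceq A\preceq1$ whp. For every $\eta'>0$ there is a constant $C_{\eta'}$, independent of $A$, such that
$$\tfrac1nx^\dagger Ax\le q+\eta'+C_{\eta'}\tfrac1n\operatorname{Tr}A+o_P(1). \tag{19}$$
For $r>1$ this follows from (5). For $r\le1$, eqs. (15) and (18) give $|(1-Hf_\epsilon(H))x|^2/n\le q_\epsilon+o_P(1)$. Then (4) yields
$$\tfrac1nx^\dagger Ax\le\sqrt{q_\epsilon}+\|f_\epsilon\|_\infty\tfrac1n\operatorname{Tr}A+o_P(1),$$
and $q_\epsilon\to0$. This proves (19).

For a statistic of positive curvature, the last display has the extra term $C\|f_\epsilon\|_\infty\kappa(A)$. Taking statistics equal to $\hat u\hat u^\dagger$ whp, with arbitrarily small curvature, proves part (i).

For the corollary, choose finitely many smooth bumps $0\le\phi_j\le1$, each supported on an interval of length $\eta$. Arrange that some $\phi_j$ equals $1$ at each point of $[-\sup\|M\|,\sup\|M\|]$. For some $j$, we then have $|\hat u^\dagger x|^2\le x^\dagger\phi_j(M)x$ and $\operatorname{Tr}\phi_j(M)\le N_\eta$. Apply (19) to every $\phi_j(M)$. Let $n\to\infty$, then $\eta\to0$, then $\eta'\to0$. ∎

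## 3 Crossing the barrier, and perspectives

In Sections 3.1 and 3.2 we assume $r>1$ and write $\delta=\delta_*$. We show that one small nonlinear step improves on $\hat x$, for every channel.

### 3.1 The law of the fitted measurements

Let $\hat z=\Psi Px$ and $a(v)=\delta v/(1+\delta v)$. Define
$$\zeta=a(V(\mathsf y))\,(\mathsf z+\delta^{-1/2}\xi),$$
where $\xi\in\mathbb K^k$ is standard Gaussian and independent of $(\mathsf z,\mathsf y)$. Descriptions of this type were obtained through message passing in [MV, ZJVM2]. Here one follows from equipartition and symmetry.

**Lemma 10.** *Let $\varphi(\zeta,\mathsf z,\mathsf y)$ be measurable, bounded by $O(1+|\mathsf z|)$, and $O(1+|\mathsf z|)$-Lipschitz in $\zeta$. Then the average of $\varphi(\hat z_\mu,z_\mu,y_\mu)$ over the blocks converges in probability to $\mathbb E\varphi(\zeta,\mathsf z,\mathsf y)$.*

*Proof.* Since $\lambda_2\ge g$, we may let $\epsilon\downarrow0$ in Lemma 8:
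$$\tfrac1m\operatorname{Tr}\big[\phi(V)\Psi H^+\Psi^\dagger\big]\to\mathbb E\big[\phi(v)\,v/(1+\delta v)\big].$$
Also $z^\dagger\phi(V)z/m\to\mathbb E[\phi(v)v]$. Applying (5) to $\Psi^\dagger\phi(V)\Psi$ and to $\Psi^\dagger\phi(V)\Psi P$ gives
$$\lim\tfrac1m\hat z^\dagger\phi(V)\hat z=\lim\tfrac1mz^\dagger\phi(V)\hat z=\mathbb E[\phi(v)\,a(v)\,v]. \tag{20}$$

Partition $(0,\infty)$ into finitely many intervals $I_j$ on which $v/(1+v)$ varies by at most $\eta$. Discard those of probability zero. Let $\Pi_j$ be the corresponding spectral projectors of $V$.

Let $O$ act by independent Haar rotations on the spaces $\operatorname{ran}\Pi_j\cap z^\perp$, and fix each $\Pi_jz$. By (c), $(O\Psi,x,y)$ has the same law as $(\Psi,x,y)$.

Put $J=V(1+V)^{-1}$ and $J'=O^\dagger JO$, so that $\|J-J'\|\le\eta$. The resolvent $R'$ built from $O\Psi$ satisfies
$$R-R'=(J^{-1}\Psi R)^\dagger\,(J-J')\,(J'^{-1}\Psi R').$$
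Both outer factors are bounded whp, by (9). So $P$ changes by at most $C\eta$. The vector $\hat z$ built from $O\Psi$ is therefore within $C\eta\sqrt n$ of $O\hat z$, whp.

We can couple $O$ with a standard Gaussian vector $\xi\in\mathbb K^m$, independent of $(z,y)$, so that
$$O\hat z=\sum_j\Pi_j(a_jz+b_j\xi)+o_P(\sqrt n).$$
By (20) and the identity $(1-a)v=a/\delta$, the coefficients are
$$a_j=\frac{\mathbb E[a(v)v\,|\,v\in I_j]}{\mathbb E[v\,|\,v\in I_j]},\qquad b_j^2=\frac{a_j\,\mathbb E[a(v)\,|\,v\in I_j]}{\delta}.$$
As $\eta\to0$, they approximate $a(v)$ and $a(v)^2/\delta$ uniformly on the $I_j$. The triples $(z_\mu,y_\mu,\xi_\mu)$ are i.i.d., so the law of large numbers concludes the proof. ∎

### 3.2 Proof of Theorem 4(iii)

**The posterior mean is not linear.** Suppose that $\mathbb E[\mathsf z|\zeta,\mathsf y]=\zeta$ almost surely. The posterior mean of $\mathsf z$ given $(\mathsf z+\delta^{-1/2}\xi,\mathsf y)$ is then linear in its first argument. By Tweedie's formula, $\mathsf z+\delta^{-1/2}\xi$ has a linear score given $\mathsf y$. So it is conditionally Gaussian, and therefore so is $\mathsf z$.

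Comparing fourth moments gives $\mathbb E(e^\dagger V(\mathsf y)e)^2=1$ for every unit vector $e$. Since $\mathbb E\,e^\dagger V(\mathsf y)e=1$, this forces $V(\mathsf y)=1$, contradicting $r>1$.

Hence the integrable matrix $(\mathbb E[\mathsf z|\zeta,\mathsf y]-\zeta)\zeta^\dagger$ is not a.s. zero. By phase invariance, it is a function of $(\zeta\zeta^\dagger,\mathsf y)$. There is thus a $k\times k$ matrix function $\Lambda$ with
$$c_1:=\mathbb E\big[\Lambda(\zeta\zeta^\dagger,\mathsf y)\,\zeta\cdot(\mathsf z-\zeta)\big]>0. \tag{21}$$
We may take $\Lambda$ to be a smooth compactly supported function of its first argument, times an indicator function of $\mathsf y$.

**The estimator.** Let $Y_\mu\in\mathbb K^{k\times n}$ be the block rows of $Y=\Psi P$. Let $\boldsymbol\Lambda$ be block diagonal, with blocks $\Lambda(qn\,Y_\mu Y_\mu^\dagger,y_\mu)$. For small $t>0$, take
$$\hat u\propto(1+t\Psi^\dagger\boldsymbol\Lambda\Psi)\,\hat x.$$
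Expanding in $t$, with a remainder that is uniform in $n$ whp,
$$\frac{|\hat u^\dagger x|^2}n=q_n+\frac{2t}n\,\boldsymbol\Lambda\hat z\cdot(z-\hat z)+O(t^2).$$
Whp, $qn\,Y_\mu Y_\mu^\dagger=(q/q_n)\hat z_\mu\hat z_\mu^\dagger$, and $q/q_n\to1$. By Lemma 10 and (21), the overlap is $q+2t\alpha c_1/k+O(t^2)+o_P(1)$.

**Its curvature.** The map $w\mapsto\Lambda(ww^\dagger,y_\mu)w$ on $\mathbb K^{k\times n}$ has two derivatives bounded independently of $n$. On $\mathcal G$, the first two derivatives of $Y$ are $O(1)$ in Frobenius norm. Rescaling by $\sqrt{qn}$ and summing over block rows gives
$$\|D(\boldsymbol\Lambda Y)\|\le C,\qquad\|D^2(\boldsymbol\Lambda Y)\|\le C\sqrt n .$$

Let $U=P+t\Psi^\dagger\boldsymbol\Lambda Y$, which is bounded on $\mathcal G$. Take $\phi\in C_c^\infty$ with $\phi(0)=0$ and $\phi=1$ on $[1/4,4]$. The statistic $\chi\,\phi(UU^\dagger)$ equals $\hat u\hat u^\dagger$ whp. By (8), its curvature is at most $Ct$. Choosing $t=\kappa/C$ ends the proof. ∎

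### 3.3 Right invariance is not enough

Conjecture 2 of [MKLZ] assumes only that the sensing matrix is right-invariant. Take a Gaussian $\Psi$ and repeat each row twice, which gives such a matrix.

Choose a nonzero function $h(|\mathsf z|)$ supported on $\{|\mathsf z|<1\}$, with $|h|\le1/2$ and $\mathbb Eh=\mathbb E[h|\mathsf z|^2]=0$. Observe each row independently through the channel
$$P_{\rm out}(y|\mathsf z)=\tfrac12\big(1+y\,h(|\mathsf z|)\big),\qquad y=\pm1.$$
Then $\mathbb E[|\mathsf z|^2|y]=1$. So $\mathcal T^\star\equiv0$, and the conjectured optimal method is uninformative at every sampling ratio.

The two observations of a repeated row together form a channel that satisfies Hypothesis 2, with
$$V(y_1,y_2)=\frac{1+y_1y_2\,\mathbb E[h^2|\mathsf z|^2]}{1+y_1y_2\,\mathbb E[h^2]}\ne1 .$$
Here $r=\alpha\operatorname{Var}(v)$. By Theorem 3, the spectral method (1) has a positive overlap for large $\alpha$.

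### 3.4 Perspectives

- We determined the gain from curvature $\kappa$ only up to constants, and only for small $\kappa$. The exact trade-off is open. It would be interesting to know whether the overlap of message passing plays a special role on this curve.
- Theorem 4(ii) bears on a puzzle raised in [MKLZ], namely that $H$ seems blind to the leading eigenvector of linearized message passing. Whenever that estimator has zero curvature, its correlation with $x$ is entirely inherited from $\hat x$. We have not proved the non-Hermitian resolvent bounds needed to verify this condition.
- Our proofs use a Gaussian signal and blocks of fixed size. Other priors, and row correlations of unbounded range, remain to be treated.

## Appendix A: Two random matrix estimates

### A.1 Proof of Lemma 6

We have $\|K\|\le b^2$ and $\operatorname{Tr}K/m\to1$. So for some $p>0$, at least $2pm$ eigenvalues of $K$ exceed $1/2$, whp. Let $\mathcal L$ be the intersection of the span of their eigenvectors with $z^\perp$. Given $(z,y)$ and its dimension, $\mathcal L$ is a uniform subspace of $z^\perp$. This dimension is at least $pm$ whp.

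Concentration on the sphere and a net argument give a constant $p'>0$ with the following property. On any fixed subspace of $z^\perp$ of dimension at most $p'm$, the projection onto $\mathcal L$ keeps at least a fraction $p/2$ of every squared norm, whp.

Let $\mathcal E$ be the spectral subspace of $V$ for the eigenvalues below $\theta$. For a small constant $\theta<1/4$, we have $\dim\mathcal E\le p'm$ whp. The projection of $z/|z|$ onto $\mathcal E$ has squared norm tending to $\mathbb E[v\mathbf 1_{v<\theta}]<1/4$. So whp, projecting $u\in\mathcal E$ onto $z^\perp$ keeps at least half of its squared norm. It follows that $u^\dagger Ku\ge p|u|^2/8$ on $\mathcal E$.

For $u=u'+u''$ with $u'\in\mathcal E$ and $u''\perp\mathcal E$, we thus have
$$|K^{1/2}u|\ge\sqrt{p/8}\,|u'|-b|u''|,\qquad u^\dagger Vu\ge\theta|u''|^2 .$$
These two bounds give $u^\dagger(K+V)u\ge c_0|u|^2$. ∎

### A.2 Proof of Lemma 9

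We use strong convergence, proved in [HT] for the GUE and in [Sch] for the GOE. For independent normalized matrices $X_1,X_2$ from these ensembles and every noncommutative polynomial $p$, the norm $\|p(X_1,X_2)\|$ converges a.s. to $\|p(s_1,s_2)\|$, where $s_1,s_2$ are free semicircular elements.

**Domination.** Let $d$ be the dimension and $L$ a bound on $\|K'\|$. Let $Q$ be the limiting quantile function of $K'$, extended by $L$ on $[1,\infty)$. Set
$$\bar Q(t)=\eta+\eta^{-1}\int_{t+\eta}^{t+2\eta}Q .$$
For small $\eta$ we have $\int_0^1\bar Q<1$. Whp, for all $i$, the $i$-th smallest eigenvalue of $K'$ is at most $\bar Q(i/d)-\eta/2$.

Let $f_1$ be the composition of $\bar Q$ with the semicircle distribution function. It is continuous and positive, with $\tau(f_1(s_1))<1$. Define $f_2$ in the same way from $V'$.

After a common Haar rotation, $K'$ and $V'$ have independent Haar eigenbases. Give the same ordered eigenbases to $X_1$ and $X_2$. Then $K'\preceq f_1(X_1)$ and $V'\preceq f_2(X_2)$ whp.

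**A free inequality.** The argument is in the spirit of [Leh]. Put $h_i=f_i(s_i)$ and $\theta=\max_i\tau(h_i)<1$. On $L^2(s_i)$, Cauchy–Schwarz gives $|\langle\xi,1\rangle|^2\le\theta\langle\xi,h_i^{-1}\xi\rangle$.

The free product space factors as $L^2(s_i)\otimes\mathcal H_i$, with $h_i$ acting on the first factor. Here $\mathcal H_i$ is spanned by $1$ and the centered alternating words that do not start with a function of $s_i$. Hence $\theta h_i^{-1}$ dominates the projector onto $\mathcal H_i$. The sum of these two projectors is at least $1$, so $h_1^{-1}+h_2^{-1}\succeq1/\theta$.

By strong convergence and polynomial approximation, $f_1(X_1)^{-1}+f_2(X_2)^{-1}\succeq1$ whp. Therefore $1-V'^{-1}\preceq f_1(X_1)^{-1}$, and
$$K'^{1/2}(1-V'^{-1})K'^{1/2}\preceq K'^{1/2}f_1(X_1)^{-1}K'^{1/2}\preceq1.\qquad∎$$
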